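# Anchored Dual Averaging and the Exact Minimax Constant of Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies regularized stochastic optimization with a possibly non-smooth loss and regularizer. For a $\mu$-strongly convex loss with gradient variance $\sigma^2$ and non-smoothness $M$, the error bound of the ORDA method of Chen, Lin and Peña has leading term $4(\sigma^2+M^2)/(\mu N)$, which is optimal up to a constant. We determine the exact leading term:
$$\frac{\pi^2}{8}\cdot\frac{\sigma^2+M^2/2}{\mu N}.$$
It is attained by dual averaging with trigonometric weights and one extra proximal term. A matching lower bound holds for all randomized algorithms in high dimension whenever $M>0$, and for smooth losses as the condition number grows. One formula gives the sharp transition from the convex to the strongly convex regime. A multi-stage extension combines the constant $\pi^2/8$ with an accelerated linear rate.

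## 1 Introduction

Regularized risk minimization leads to the problem
$$\min_{x\in\mathcal X}\{\phi(x):=f(x)+h(x)\},\tag{1}$$
where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $h$ is a known closed convex regularizer, and $f$ is accessible through stochastic subgradients of variance at most $\sigma^2$. As in [2], the loss satisfies
$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|,\tag{2}$$
where we take $0\le\mu\le L$ and $M\ge0$.

Chen, Lin and Peña [2] introduced optimal regularized dual averaging (ORDA) for this class. In the Euclidean case with $\mu>0$, its bound has leading term $4(\sigma^2+M^2)/(\mu N)$. Its multi-stage version reaches expected error $\epsilon$ within
$$4\sqrt{L/\mu}\,\log_2(\mathcal V_0/\epsilon)+1024(\sigma^2+M^2)/(\mu\epsilon)$$
iterations, where $\mathcal V_0$ bounds the initial error.

These orders cannot be improved in high dimension [13], but that does not tell us how many samples are needed. To our knowledge, the best leading constant for strongly convex problems has been $2$, proved under a second-moment assumption [8]. The classical hard instances give $1/2$. We close this gap with three results.

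1. **An upper bound.** Anchored dual averaging attains the constant $\pi^2/8\approx1.234$, with $\sigma^2+M^2/2$ in place of $\sigma^2+M^2$. For this it needs neither $\sigma$ nor $M$. Its multi-stage version keeps a deterministic term of order $\sqrt{L/\mu}\log(\mathcal V_0/\epsilon)$.
2. **A matching lower bound.** No randomized algorithm has a smaller leading term, even if every sample function is convex. The bounds match throughout the transition between the rates $N^{-1/2}$ and $N^{-1}$.
3. **A last-iterate bound.** If stochastic subgradients have second moment at most $\bar G^2$, projected stochastic gradient descent (SGD) with a cotangent-shaped schedule has last-iterate error at most $\pi^2\bar G^2/(8\mu N)$ for every $N$. This constant is also optimal among all algorithms.

## 2 Preliminary and Notations

The norm is Euclidean. We assume that (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$, where $x_0\in\mathcal X$ and $R>0$. An oracle call at $x\in\mathcal X$ draws a fresh sample $\xi$ and returns $G(x,\xi)$ with
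$$\mathbb E\,G(x,\xi)=f'(x),\qquad \mathbb E\|G(x,\xi)-f'(x)\|^2\le\sigma^2.\tag{3}$$
Unless stated otherwise, (2) holds on all of $\mathbb R^n$, and we write
$$\nu^2:=\sigma^2+M^2/2>0.$$
If (2) holds only on $\mathcal X$, as in [2], our upper bounds hold with $\nu=\sigma+M$. The two definitions agree for smooth losses.

The paper [2] also allows a general norm and a Bregman divergence with quadratic growth constant $\tau$. The Hessian of the generating function, at any interior point where it exists, defines a Euclidean norm in which (2) and (3) hold on $\mathcal X$ with the same $L,M,\sigma$ and the rescaled modulus $\mu=\widetilde\mu/\tau$ of [2]. Our upper bounds can be applied in that norm. Our optimality claims concern the Euclidean case.

Let $\rho\ge0$, with $\rho>0$ if $\mu=0$, and put $\Lambda(A):=\rho+\mu A(2-A)$. For $\mu>0$, define $\theta\in(0,\pi/2]$ by $\rho=\mu\cot^2\theta$, and set
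$$I(\rho):=\frac\theta{\sqrt\mu},\qquad\alpha(u):=1-\frac{\sin(\theta(1-u))}{\sin\theta},\quad u\in[0,1].$$
For $\mu=0$, set $I(\rho):=\rho^{-1/2}$ and $\alpha(u):=u$. In both cases
$$\alpha(0)=0,\qquad\alpha(1)=1,\qquad\alpha'=I(\rho)\sqrt{\Lambda(\alpha)},\tag{4}$$
and $\alpha'$ is nonnegative, nondecreasing, concave and at most $\pi/2$.

Our rates are expressed through
$$\Psi(w):=\min_\rho\tfrac12\big[\rho R^2+wI(\rho)^2\big]=\begin{cases}R\sqrt w,&\mu=0,\\[2pt]\displaystyle\min_{0<\theta\le\pi/2}\tfrac12\Big[\mu R^2\cot^2\theta+\frac{w\theta^2}\mu\Big],&\mu>0.\end{cases}\tag{5}$$
For $\mu>0$ we have $\Psi(w)\le\pi^2w/(8\mu)$, and the ratio of the two sides tends to one as $w\to0$.

## 3 Anchored Dual Averaging Method

---

**Algorithm 1** Anchored Dual Averaging

**Input:** $x_0$, a constant $P_0>0$, a block length $J$, and positive weights $a_1,\dots,a_T$ that sum to one. Here $T=KJ$, and the weights are constant on each block $\{(k-1)J+1,\dots,kJ\}$.

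**Initialization:** $z_0=x_0$, $A_0=0$, $A_t=a_1+\dots+a_t$.

**Iterate** for $t=1,\dots,T$, where $s$ is the multiple of $J$ with $s<t\le s+J$:

1. $y_t=\big(A_sx_s+(A_{s+J}-A_s)z_{t-1}\big)/A_{s+J}$.
2. Draw $G_t=G(y_t,\xi_t)$.
3. Let $z_t$ minimize, over $z\in\mathcal X$,
$$\sum_{i=1}^ta_i\Big[\langle G_i,z\rangle+h(z)+\frac\mu2\|z-y_i\|^2\Big]+\frac{P_0}2\|z-x_0\|^2+\frac{\mu A_{t-1}(1-A_t)}2\|z-x_{t-1}\|^2.$$
4. $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$.

**Output:** $\widehat x=x_T$.

---

The last term of Step 3, which we call the anchor, is the main new ingredient. Without it, Step 3 is the dual averaging step of ORDA. The anchor nearly doubles the curvature due to $\mu$ early in the run and vanishes at the end. The blocks are needed only for the sharp dependence on $M$. Each iteration uses one proximal mapping and a few running sums.

### 3.1 Convergence Rate

We first give a bound for arbitrary weights and then specialize it. All proofs are in the Appendix. Put $P_t:=P_0+\mu A_t(2-A_t)$.

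**Theorem 1.** *Let $\lambda_1,\dots,\lambda_K>0$. For $t$ in block $k$, suppose that $D_t:=P_{t-1}-\lambda_kJa_t^2/A_{kJ}>0$.*

*(a) If (2) holds on $\mathcal X$ and every $\lambda_k\ge L$, then*
$$\mathbb E\phi(\widehat x)-\phi(x^*)\le\frac{P_0R^2}2+\frac{(\sigma+M)^2}2\sum_{t=1}^T\frac{a_t^2}{D_t}.$$

*(b) Let $\delta\in(0,1)$ and $M_\delta^2:=\frac{(1+\delta)^2}{1-\delta}\cdot\frac{M^2}2$. If (2) holds on $\mathbb R^n$ and every $\lambda_k\ge4L/\delta^2$, then*
$$\mathbb E\phi(\widehat x)-\phi(x^*)\le\frac{P_0R^2}2+\frac{\sigma^2+M_\delta^2}2\sum_{t=1}^T\frac{a_t^2}{D_t}+\sum_{k=1}^K\frac{A_{kJ}M_\delta^2}{2J\lambda_k}.$$

The constant $\pi^2/8$ arises from $\int_0^1dA/\sqrt{A(2-A)}=\pi/2$. It already appears with blocks of length one.

**Corollary 1.** *Let $\mu>0$ and let (2) hold on $\mathcal X$. Take $J=1$, $T=N$, $A_t=1-\cos\frac{\pi t}{2N}$ and $P_0=\frac{3\pi^2L}{4N^2}$. Then*
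$$\mathbb E\phi(\widehat x)-\phi(x^*)\le\frac{\pi^2(\sigma+M)^2}{8\mu N}\Big(1+\frac{2\ln(eN)}N\Big)+\frac{4LR^2}{N^2}.$$

The next choice gives the sharp dependence on $M$ and covers every $\mu\ge0$.

**Corollary 2.** *Let $m\ge10$ be an integer, $\delta=1/m$ and $N\ge m^3$. Put $\chi(u)=(1+\delta)u^2/(u+\delta)$ and take*
$$J=m^2,\quad K=\lfloor N/J\rfloor,\quad A_{kJ}=\alpha(\chi(k/K)),\quad P_0=\rho+32m^2L/K^2.$$
*Then Algorithm 1 makes at most $N$ calls, and*
$$\mathbb E\phi(\widehat x)-\phi(x^*)\le\frac{\rho R^2}2+\frac m{m-9}\cdot\frac{\nu^2I(\rho)^2}{2N}+\frac{20m^6LR^2}{N^2}.\tag{6}$$
*For the minimizing $\rho$ in (5) with $w=\nu^2/N$, the first two terms total at most $\frac m{m-9}\Psi(\nu^2/N)$. For $\mu>0$ and $\rho=0$, they equal $\frac m{m-9}\cdot\frac{\pi^2\nu^2}{8\mu N}$.*

For fixed problem parameters and $m\asymp N^{1/7}$, the bound is $(1+O(N^{-1/7}))\Psi(\nu^2/N)$.

ORDA returns the value of a proximal mapping, and one more call does the same here. Let $x^+$ minimize $\langle G(\widehat x,\xi),x\rangle+h(x)+\frac\gamma2\|x-\widehat x\|^2$ over $\mathcal X$, with $\gamma>L$. Comparing $x^+$ with $\widehat x$ and using (2) gives
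$$\mathbb E\phi(x^+)\le\mathbb E\phi(\widehat x)+\frac{(\sigma+M)^2}{2(\gamma-L)},$$
and the last term is negligible for large $\gamma$. We make no claim about the sparsity of $x^+$.

### 3.2 Last-Iterate Bounds

Under a second-moment assumption, the profile $\alpha$ gives a bound with no lower-order terms.

**Theorem 2.** *Let $h=0$. Assume only the left inequality of (2) on $\mathcal X$, unbiasedness, and $\mathbb E\|G(x,\xi)\|^2\le\bar G^2$ on $\mathcal X$. Put $A_t=\alpha(t/N)$, $w_1=x_0$ and*
$$w_{t+1}=\Pi_{\mathcal X}\big(w_t-\eta_tG(w_t,\xi_t)\big),\qquad\eta_t=\frac{(A_t-A_{t-1})(1-A_t)}{\Lambda(A_t)},\qquad1\le t<N.$$
*Then*
$$\mathbb Ef(w_N)-f(x^*)\le\frac{\rho R^2}2+\frac{\bar G^2I(\rho)^2}{2N}.$$
*The best $\rho$ gives $\Psi(\bar G^2/N)$. For $\mu>0$, the choice $\rho=0$ gives $\pi^2\bar G^2/(8\mu N)$.*

For $\rho=0$, the step size is approximately $\frac\pi{2\mu N}\cot\frac{\pi t}{2N}$. It starts like $1/(\mu t)$ and ends with a linear decay to zero.

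## 4 Multi-stage Extension for Strongly Convex Optimization

The last term of (6) decays only polynomially. Restarting, as in [2, 5], gives a linear rate. To preserve the leading constant, we keep all stages but the last short.

---

**Algorithm 2** Multi-stage Anchored Dual Averaging

**Input:** $x_0$, a bound $\mathcal V_0\ge\phi(x_0)-\phi(x^*)$, an accuracy $\epsilon\in(0,\mathcal V_0]$, and an integer $m\ge10$.

1. Set $N_0=\lceil9m^3\sqrt{L/\mu}\,\rceil$ and $S=\frac m{m-9}\cdot\frac{\pi^2\nu^2}{8\mu\epsilon}$.
2. Run the method of Corollary 2, with $\rho=0$ and budget $N_0$, a total of $\lceil\log_2(\mathcal V_0/\epsilon)\rceil$ times. Start each run from the previous output.
3. Run it once more with budget $\lceil S\rceil+N_0$.

**Output:** the last output $\widetilde x$.

---

**Theorem 3.** *For $\mu>0$, Algorithm 2 satisfies $\mathbb E\phi(\widetilde x)-\phi(x^*)\le\epsilon$. Its number of oracle calls is at most*
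$$\Big\lceil\frac m{m-9}\cdot\frac{\pi^2\nu^2}{8\mu\epsilon}\Big\rceil+\Big\lceil9m^3\sqrt{\frac L\mu}\,\Big\rceil\Big(\Big\lceil\log_2\frac{\mathcal V_0}\epsilon\Big\rceil+1\Big).$$

## 5 A Matching Lower Bound

Define the minimax error
$$\mathcal R_N:=\sup_n\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\phi(\widehat x)-\phi(x^*).$$
Instances lie in $\mathbb R^n$ and have parameters $(\mu,L,M,\sigma,R)$. Algorithms may be randomized and know these parameters, $\mathcal X$ and $h$. They make at most $N$ calls in $\mathcal X$ and return a point of $\mathcal X$.

**Theorem 4.** *For each $\delta\in(0,1/8)$ there is a constant $c=c(\delta)$ such that $\mathcal R_N\ge(1-8\delta)\Psi(\nu^2/N)$ in each of the following cases:*

*(i) $M>0$ and $N\ge c\nu^2/M^2$;*

*(ii) $M=0$, $N\ge c$ and $L\ge c\big(\mu+\sigma/(R\sqrt N)\big)$.*

*The hard instances have $h=0$, convex sample functions, and $\mathbb E\|G(x,\xi)\|^2\le(1+\delta)^2\nu^2$ on $\mathcal X$.*

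Combining this with Corollary 2 identifies the minimax error.

**Corollary 3.** *Fix the parameters. If $M>0$, then $\mathcal R_N/\Psi(\nu^2/N)\to1$. If also $\mu>0$, then*
$$\lim_{N\to\infty}N\mathcal R_N=\frac{\pi^2}8\cdot\frac{\sigma^2+M^2/2}\mu.$$
*If $M=0$ and $\mu>0$, then $\limsup_NN\mathcal R_N\le\pi^2\sigma^2/(8\mu)$, and $\liminf_NN\mathcal R_N$ tends to this value as $L\to\infty$.*

The constants in Corollary 2 and Theorem 4 do not depend on $\mu$ or $R$. So $\Psi$ is also sharp in the transition regime $\mu R\asymp\nu/\sqrt N$.

Taking $\sigma=0$ and $\nu=\bar G/(1+\delta)$ shows that Theorem 2 is asymptotically exact. The hard instances have initial error at most $\nu R$, so taking $R=\mathcal V_0/\nu$ shows that $\pi^2/8$ cannot be lowered in Theorem 3.

## 6 Related Works

Dual averaging is due to Nesterov [14], and its regularized form to Xiao [18]. The closest methods to ours are ORDA [2] and AC-SA [5]. Table 1 compares leading terms for strongly convex losses.

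| Method | Assumptions | Leading term | Constant shown optimal |
|---|---|---|---|
| ORDA [2], AC-SA [5] | (2), (3) | $4(\sigma^2+M^2)/(\mu N)$ | No |
| Multi-stage ORDA [2] | (2), (3) | $1024(\sigma^2+M^2)/(\mu N)$ | No |
| Averaged SGD [8] | second moment | $2\bar G^2/(\mu N)$ | No |
| Last-iterate SGD [7, 11] | bounded gradients or second moment | $O(\bar G^2/(\mu N))$ | No |
| **Algorithms 1 and 2** | (2), (3) | $\frac{\pi^2}8(\sigma^2+\frac{M^2}2)/(\mu N)$ | Yes |
| **Theorem 2** | second moment | $\frac{\pi^2}8\bar G^2/(\mu N)$ | Yes |

*Table 1: Leading terms of the expected error in the Euclidean norm.*

Exact constants were known for several deterministic classes, including Lipschitz convex problems [4] and the distance to the solution in smooth strongly convex problems [15]. For stochastic convex problems, van Parys [16] studies the optimal failure exponent. The case $\mu=0$ of Theorem 2 is the known linear decay result of Zamani and Glineur [19] and Defazio et al. [3]. Our schedules depend on the horizon, which is unavoidable for a last-iterate SGD rate of order $1/N$ [20].

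The proofs borrow several ideas:

- Freezing the outer average during a block follows gradient sliding [9].
- Subtracting $\frac\mu2\|x-x^*\|^2$ in the analysis is familiar from [15].
- Lemma 2 combines an envelope of Lasry–Lions type [10] with the averaging argument behind the theorems of Jung and Kirszbraun.
- The moving comparator in Theorem 2 is from [19], and was used for stochastic problems in [11]. We additionally keep the gain that strong convexity provides in Jensen's inequality.
- The lower bound modifies Nemirovski's maximum of linear functions [13]. It uses random hidden directions [17], local smoothing [6], and a Bernoulli oracle in the spirit of [1].

The new elements are the anchor, the trigonometric weights, and the tilted linear functions that match them.

## 7 Conclusions and Future Works

We determined the leading term of the minimax error for the class treated by ORDA, and attained it with a modified dual averaging step.

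Three questions remain. For smooth losses with a fixed condition number, the optimal constant may be smaller than $\pi^2/8$, and we do not determine it. The constants in our lower-order terms are not optimized and exceed those of [2]. Finally, the lower bound needs high dimension. In low dimension, cutting-plane methods depend only polylogarithmically on the Lipschitz constant [12], so the answer must differ.

## Appendix

### A. Proof of Theorem 1

Algorithm 1 commutes with translations, so assume $x^*=0$. Put
$$q=f-\tfrac\mu2\|\cdot\|^2,\quad g_t=G_t-\mu y_t,\quad\Delta_t=g_t-q'(y_t),\quad d_t=z_t-z_{t-1},\quad S_t=A_tx_t,$$
where $q'(x)=f'(x)-\mu x$. Then $S_t=\sum_{i\le t}a_iz_i$. The function $q$ is convex and satisfies the right inequality of (2).

The first lemma is a deterministic property of the anchored step.

**Lemma 1.**
$$\sum_{t=1}^Ta_t\big[\langle g_t,z_t\rangle+h(z_t)-h(0)\big]+\frac\mu2\|x_T\|^2\le\frac{P_0}2\|x_0\|^2-\sum_{t=1}^T\frac{P_{t-1}}2\|d_t\|^2.$$

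*Proof.* Since $A_{t-1}z_t-S_{t-1}=A_tz_t-S_t$, optimality in Step 3 reads
$$\sum_{i\le t}a_ig_i+A_tv_t+P_tz_t-\mu(1-A_t)S_t=P_0x_0.$$
Here $v_t$ is a subgradient at $z_t$ of $h$ plus the indicator of $\mathcal X$. The identity also holds for $t=0$, with $v_0=0$.

Subtract consecutive identities and use $P_t-P_{t-1}=\mu a_t(2-A_t-A_{t-1})$:
$$a_tg_t+(A_tv_t-A_{t-1}v_{t-1})+P_{t-1}d_t+\mu a_t\big(S_{t-1}+(1-A_{t-1})z_t\big)=0.\tag{7}$$
We take the inner product of (7) with $z_t$. For $Q_t=\frac12(\mu\|S_t\|^2+P_t\|z_t\|^2)$, expanding the squares gives
$$\big\langle P_{t-1}d_t+\mu a_t(S_{t-1}+(1-A_{t-1})z_t),z_t\big\rangle=Q_t-Q_{t-1}+\tfrac12P_{t-1}\|d_t\|^2.$$
Let $E_t=A_t[h(0)-h(z_t)+\langle v_t,z_t\rangle]\ge0$. The subgradient inequality at $z_{t-1}$ gives
$$A_{t-1}\langle v_{t-1},z_t\rangle\le E_{t-1}+A_{t-1}(h(z_t)-h(0)).$$
Hence
$$\langle A_tv_t-A_{t-1}v_{t-1},z_t\rangle\ge E_t-E_{t-1}+a_t(h(z_t)-h(0)).$$
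Sum over $t$, using $E_0=0$, $Q_0=\frac{P_0}2\|x_0\|^2$ and $Q_T\ge\frac\mu2\|x_T\|^2$. ∎

The second lemma replaces $M$ by nearly $M/\sqrt2$, up to a term that telescopes.

**Lemma 2.** *Let (2) hold on $\mathbb R^n$, and let $\lambda>0$ satisfy $\lambda\ge4L/\delta^2$. There are maps $r,e$ with $0\le r\le M_\delta^2/(2\lambda)$ and $\|e\|\le M_\delta$ such that, for all $x,y$,*
$$q(y)-q(x)-\langle q'(x),y-x\rangle\le r(x)-r(y)+\langle e(x),y-x\rangle+\frac\lambda2\|y-x\|^2.$$

*Proof.* Fix $x$. Let $\ell_1,\ell_2$ be affine minorants of $q$, with gradients $s_i$ and deficits $\varepsilon_i=q(x)-\ell_i(x)\ge0$. We claim that
$$\|s_1-s_2\|^2-2\lambda(\varepsilon_1+\varepsilon_2)\le2M_\delta^2.\tag{8}$$
We may assume $D=\|s_1-s_2\|>0$. Put
$$u=(s_1-s_2)/D,\quad t=D/\lambda,\quad t'=t/\delta,\quad k=\langle q'(x-tu),u\rangle.$$
From $\ell_2(x-tu)\le q(x-tu)\le q(x)-tk$, we get $k\le\langle s_2,u\rangle+\varepsilon_2/t$. Applying (2) at $x-tu$ gives
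$$\ell_1(x+t'u)\le q(x+t'u)\le q(x)+t'k+M(t+t')+\tfrac L2(t+t')^2.$$
Combining the two inequalities and using $t\le t'$,
$$D\le(\varepsilon_1+\varepsilon_2)/t+(1+\delta)M+2Lt'.$$
Now $2Lt'\le\delta D/2$. Multiplying by $2D$ shows that the left side of (8) is at most $2(1+\delta)MD-(1-\delta)D^2\le2M_\delta^2$. This proves (8).

For finitely many minorants and any probability vector $(p_i)$, (8) gives
$$\min_c\sum_ip_i\big(\|s_i-c\|^2-2\lambda\varepsilon_i\big)=\tfrac12\sum_{i,j}p_ip_j\big(\|s_i-s_j\|^2-2\lambda(\varepsilon_i+\varepsilon_j)\big)\le M_\delta^2.$$
By the minimax theorem, with $c$ in the convex hull of the $s_i$, the balls $\{c:\|s_i-c\|^2\le M_\delta^2+2\lambda\varepsilon_i\}$ have a common point. By compactness, so do the balls of all affine minorants. Therefore
$$r(x):=\min_c\sup_\ell\Big[\frac{\|\nabla\ell-c\|^2}{2\lambda}-q(x)+\ell(x)\Big]\le\frac{M_\delta^2}{2\lambda}.$$
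Let $c(x)$ be the unique minimizer and put $e(x)=c(x)-q'(x)$. Taking $\ell$ tangent at $x$ gives $\|e(x)\|^2\le2\lambda r(x)$. This proves the bounds on $r$ and $e$.

The quadratic $y\mapsto b+\langle c,y-x\rangle+\frac\lambda2\|y-x\|^2$ majorizes $\ell$ exactly when $b\ge\ell(x)+\|\nabla\ell-c\|^2/(2\lambda)$. Thus $q+r$ is the pointwise minimum of all quadratic majorants of $q$ with Hessian $\lambda\,\mathrm{Id}$. Evaluating at $y$ the majorant that is optimal at $x$ gives
$$q(y)+r(y)\le q(x)+r(x)+\langle c(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2,$$
which is the required inequality. ∎

*Proof of Theorem 1.* Consider block $k$, and put $s=(k-1)J$, $B=A_{kJ}$ and $b=B-A_s$. For $s\le t\le kJ$, let $w_t=(S_s+bz_t)/B$. For $t$ in the block,
$$y_t=w_{t-1},\qquad a_t=b/J,\qquad w_t-w_{t-1}=(Ja_t/B)\,d_t.$$
Moreover, $x_{kJ}$ is the mean of $w_{s+1},\dots,w_{kJ}$.

Let $\ell_t$ be the tangent of $q$ at $y_t$. Since $\ell_t\le q$,
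$$B\ell_t(w_t)=A_s\ell_t(x_s)+b\ell_t(z_t)\le A_sq(x_s)+b\big[q(0)+\langle q'(y_t),z_t\rangle\big].$$
By Jensen's inequality, with sums over the block,
$$Bq(x_{kJ})\le A_sq(x_s)+\sum_ta_t\big[q(0)+\langle q'(y_t),z_t\rangle\big]+\frac BJ\sum_t\big[q(w_t)-\ell_t(w_t)\big].\tag{9}$$

For (b), apply Lemma 2 with $\lambda=\lambda_k$ and write $e_t=e(y_t)$. The values of $r$ telescope, so the last term of (9) is at most
$$\frac{BM_\delta^2}{2J\lambda_k}+\sum_t\Big[a_t\langle e_t,d_t\rangle+\frac{\lambda_kJa_t^2}{2B}\|d_t\|^2\Big].$$
Sum (9) over the blocks, use $h(x_T)\le\sum_ta_th(z_t)$, and apply Lemma 1:
$$\phi(x_T)-\phi(0)\le\frac{P_0R^2}2+\sum_k\frac{A_{kJ}M_\delta^2}{2J\lambda_k}-\sum_ta_t\langle\Delta_t,z_{t-1}\rangle+\sum_t\Big[a_t\langle e_t-\Delta_t,d_t\rangle-\frac{D_t}2\|d_t\|^2\Big].$$
The last bracket is at most $a_t^2\|e_t-\Delta_t\|^2/(2D_t)$. The iterates are square integrable, by (2), (3) and induction. Both $z_{t-1}$ and $e_t$ are determined before $\xi_t$ is drawn. Hence $\mathbb E\langle\Delta_t,z_{t-1}\rangle=0$ and $\mathbb E\|e_t-\Delta_t\|^2\le M_\delta^2+\sigma^2$. This proves (b).

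For (a), bound the last term of (9) directly by (2). The sum over $k$ disappears, and the last bracket becomes $a_t(M+\|\Delta_t\|)\|d_t\|-\frac{D_t}2\|d_t\|^2$. Its expectation is at most $a_t^2(\sigma+M)^2/(2D_t)$. ∎

### B. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $\eta=\pi/(2N)$, $s_t=\sin((t-1)\eta)$ and $\lambda_t=L$. Since $\sqrt{A_t}=\sqrt2\sin(t\eta/2)$,
$$a_t^2/A_t\le4\big(\sqrt{A_t}-\sqrt{A_{t-1}}\big)^2\le2\eta^2.$$
As $P_{t-1}=3L\eta^2+\mu s_t^2$, we get $D_t\ge\mu(s_t^2+\eta^2)$. Also $a_t\le\eta(s_t+\eta/2)$.

Thus $\mu a_t^2/(\eta^2D_t)$ is at most $1$ for $t=1$. For $t\ge2$ it is at most $1+\eta/s_t\le1+\frac\pi{2(t-1)}$. It follows that
$$\sum_ta_t^2/D_t\le\eta^2\big(N+2\ln(eN)\big)/\mu.$$
Apply Theorem 1(a), noting that $3\pi^2/8<4$. ∎

*Proof of Corollary 2.* Write $B_k=A_{kJ}$, $b_k=B_k-B_{k-1}$, $\Lambda_k=\Lambda(B_k)$ and $I=I(\rho)$. Since $K\ge m$, we have $N\le(1+\delta)JK$.

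We have $0\le\chi'\le1+\delta$, and $\alpha'$ is nondecreasing. So (4) gives $b_k\le(1+\delta)I\sqrt{\Lambda_k}/K$, and
$$\sum_k\frac{b_k^2}{J\Lambda_k}\le\frac{(1+\delta)^3I^2}N.\tag{10}$$

Since $\alpha'$ is concave and nonnegative, $\alpha(u)\ge u\alpha'(u)/2$. Hence $\alpha'(u)^2/\alpha(u)\le\pi/u$. Together with $(\sqrt\chi)'\le\sqrt{m+1}$, this shows that $\sqrt{\alpha\circ\chi}$ is $\sqrt{\pi(m+1)}$-Lipschitz. Therefore
$$b_k^2/B_k\le4\big(\sqrt{B_k}-\sqrt{B_{k-1}}\big)^2\le16m/K^2.\tag{11}$$
Using $\Lambda_k\ge\mu B_k$ and $\mu\le L$, we obtain
$$\Lambda_k-\Lambda_{k-1}\le2\mu b_k\le\delta\mu B_k+\frac{\mu b_k^2}{\delta B_k}\le\delta\Lambda_k+\frac{16m^2L}{K^2}.$$

Choose $\lambda_k=4Lm^2+\delta JB_k\Lambda_k/b_k^2$. For $t$ in block $k$, (11) gives
$$D_t\ge\frac{32m^2L}{K^2}+\Lambda_{k-1}-\frac{64mL}{K^2}-\delta\Lambda_k\ge(1-2\delta)\Lambda_k.$$
Also $B_k/(J\lambda_k)\le\delta b_k^2/(J\Lambda_k)$, because $J=\delta^{-2}$.

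By (10), the last two terms in Theorem 1(b) total at most
$$\frac{(1+\delta)^2}{1-\delta}\Big(\frac1{1-2\delta}+\delta\Big)(1+\delta)^3\frac{\nu^2I^2}{2N}\le\frac1{(1-\delta)^7(1-2\delta)}\cdot\frac{\nu^2I^2}{2N}\le\frac1{1-9\delta}\cdot\frac{\nu^2I^2}{2N}.$$
Finally, $16m^2/K^2\le20m^6/N^2$, which gives (6). If (2) holds only on $\mathcal X$, use Theorem 1(a) with the same $\lambda_k$. ∎

### C. Proof of Theorem 2

Put $a_t=A_t-A_{t-1}$ and $s_t=1-A_t$. For $1\le t<N$, let $r_t=s_t/s_{t-1}$ and define
$$u_0=x^*,\qquad u_t=r_tu_{t-1}+(1-r_t)w_t.$$
Let $V_t=\mathbb E\|w_t-u_{t-1}\|^2$, so that $\mathbb E\|w_t-u_t\|^2=r_t^2V_t$.

The point $u_t\in\mathcal X$ is determined before $\xi_t$ is drawn. Nonexpansiveness of the projection and strong convexity give
$$\mathbb E[f(w_t)-f(u_t)]\le\frac{r_t^2V_t-V_{t+1}}{2\eta_t}-\frac\mu2r_t^2V_t+\frac{\eta_t\bar G^2}2.$$
Strong convexity on the segment $[u_{t-1},w_t]$ gives
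$$\mathbb E[f(u_t)-f(u_{t-1})]\le\frac{1-r_t}{r_t}\,\mathbb E[f(w_t)-f(u_t)]-\frac\mu2(1-r_t)V_t.$$

For $0\le t<N$, let $C_t=\Lambda(A_t)/s_t^2=(\rho+\mu)/s_t^2-\mu$. Then $(1-r_t)/(r_t\eta_t)=C_t$ and $r_t^2C_t-\mu(1-r_t^2)=C_{t-1}$. The two inequalities therefore combine to
$$\mathbb E[f(u_t)-f(u_{t-1})]\le\frac{C_{t-1}V_t-C_tV_{t+1}}2+\frac{a_t^2\bar G^2}{2\Lambda(A_t)}.$$
For the last point, $\|f'(w_N)\|\le\bar G$ and $C_{N-1}+\mu=\Lambda(1)/a_N^2$, so
$$\mathbb E[f(w_N)-f(u_{N-1})]\le\bar G\sqrt{V_N}-\frac\mu2V_N\le\frac{C_{N-1}V_N}2+\frac{a_N^2\bar G^2}{2\Lambda(1)}.$$
Sum these bounds. We have $C_0=\rho$ and $V_1\le R^2$, and (4) gives $a_t^2/\Lambda(A_t)\le I(\rho)^2/N^2$. ∎

### D. Proof of Theorem 3

For $\rho=0$ the method does not use $R$. So (6) applies conditionally, with $R$ equal to the actual distance from the starting point to $x^*$. Since $\|x-x^*\|^2\le2(\phi(x)-\phi(x^*))/\mu$, a run with budget $N\ge N_0$ turns expected error $E$ into at most
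$$\frac{S\epsilon}N+\frac{N_0^2}{2N^2}E.$$
After Step 2, the expected error is therefore at most $\epsilon+2S\epsilon/N_0$. The last run has $N\ge S+N_0$, so its expected error is at most
$$\epsilon\,\frac{SN+N_0(S+N_0/2)}{N^2}\le\epsilon\,\frac{S+N_0}N\le\epsilon.$$
Adding the budgets gives the stated count. ∎

### E. Proof of Theorem 4

We first construct the coefficients of the hard function.

**Lemma 3.** *There is $T_0=T_0(\delta)$ such that, for every integer $T\ge T_0$ and every $\gamma>0$, there are $\zeta,\beta\in\mathbb R^T$ with $0<\|\zeta\|\le R$, $\mu\|\zeta\|\le\delta\gamma$, $\mu\|\beta\|\le\delta\gamma$, and*
$$\gamma\zeta_j+\mu\sum_{i<j}\beta_i\zeta_i=\gamma\zeta_1\quad(1\le j\le T),\tag{12}$$
$$\gamma\zeta_1-\frac\mu2\big(\|\zeta\|^2+\|\beta\|^2\big)\ge(1-\delta)\Psi(\gamma^2/T).\tag{13}$$

*Proof.* For $\mu=0$, take $\beta=0$ and $\zeta_j=R/\sqrt T$. For $\mu>0$, rescale lengths and values so that $\mu=1$ and $\gamma^2=T$.

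Let $H(\theta)=\frac\theta2(\theta+\sin\theta\cos\theta)$, and let $\theta_R\in(0,\pi/2)$ solve $\theta\sin^2\theta\tan\theta=R^2$. Substituting $\theta_R$ and $\pi/2$ into (5) gives $\Psi(1)\le\min\{H(\theta_R),\pi^2/8\}$.

Fix $\theta_\delta<\pi/2$ with $H(\theta_\delta)\ge(1-\delta/2)\pi^2/8$, and put $\theta=\min\{\theta_R,\theta_\delta\}$. Then $H(\theta)\ge(1-\delta/2)\Psi(1)$.

On $[0,1]$, define the decreasing functions
$$Z(u)=\frac{\theta\sin\theta}{\cos(\theta(1-u))},\qquad Y(u)=\theta\tan(\theta(1-u)).$$
They satisfy $Z'=-YZ$, $Z(0)=Y(0)=\theta\tan\theta$, and
$$\int_0^1Z^2=\theta\sin^2\theta\tan\theta\le R^2,\qquad\int_0^1Y^2=\theta(\tan\theta-\theta).$$
In particular, $Z(0)-\frac12\int_0^1(Z^2+Y^2)=H(\theta)$.

Set $\zeta_j=Z(j/T)/\sqrt T$. Set $\beta_j=\sqrt T(1-\zeta_{j+1}/\zeta_j)$ for $j<T$, and $\beta_T=0$. Then (12) follows by telescoping, and $\|\zeta\|^2\le\int Z^2$.

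Since $1-e^{-x}\le x$, we have $0\le\beta_j\le\sqrt T\int_{j/T}^{(j+1)/T}Y$ for $j<T$. By Cauchy–Schwarz, $\|\beta\|^2\le\int Y^2$. Also $\gamma\zeta_1=Z(1/T)\ge Z(0)-\theta^2\tan^2\theta/T$.

As $H(\theta)\ge\theta^2/2$, the left side of (13) is at least $(1-2\tan^2\theta_\delta/T)H(\theta)$. Both squared norms are at most $\theta_\delta\tan\theta_\delta$. All claims follow once $T$ is large in terms of $\delta$. ∎

**Parameters.** Enlarge $T_0$ so that $T_0\ge\delta^{-3}$. Take $p=M^2/(2\nu^2)$ in case (i) and $p=T_0/N$ in case (ii). For $c\ge2T_0$, we have $p\le1$ and $pN\ge T_0$. Put
$$T=\lceil(1+\delta)pN\rceil,\qquad\gamma=\frac{\nu\sqrt p}{1+\delta},\qquad w=\frac{\gamma^2}T,\qquad\eta=\frac{\delta\Psi(w)}{T+1}.$$
Then $(1+\delta)^{-4}\nu^2/N\le w\le\nu^2/N$. Take $\zeta,\beta$ from Lemma 3.

**The instance.** Let $x_0=0$ and $h=0$, and let $\mathcal X$ be the ball of radius $\|\zeta\|$ about $0$. Draw a uniformly random orthonormal system $e_1,\dots,e_T$ in $\mathbb R^n$, and define
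$$\ell_j(x)=-\gamma\langle e_j,x\rangle-\mu\sum_{i<j}\beta_i\langle e_i,x\rangle-j\eta,\qquad q_j=\max_{i\le j}\ell_i.$$
The gradients satisfy
$$\|\nabla\ell_j\|\le\nu\sqrt p\le2\gamma,\qquad\|\nabla\ell_j-\nabla\ell_k\|\le\nu\sqrt{2p}\le3\gamma.\tag{14}$$

In case (i), put $\bar q_j=q_j$, with the subgradient given by the smallest active index. In case (ii), let $\bar q_j$ be the Moreau envelope
$$\bar q_j(x)=\min_y\Big\{q_j(y)+\frac\lambda2\|y-x\|^2\Big\},\qquad\lambda=16\gamma^2/\eta.$$
This envelope is convex, $\lambda$-smooth and $\nu\sqrt p$-Lipschitz. It lies between $q_j-\eta/8$ and $q_j$. Its minimizer $y$ is within $r:=\eta/(8\gamma)$ of $x$.

The sample function is
$$F(x,\xi)=\frac\mu2\|x\|^2+\frac\xi p\,\bar q_T(x),\qquad\xi\sim\mathrm{Bernoulli}(p),$$
and the oracle returns its subgradient. The variance is at most $\nu^2(1-p)\le\sigma^2$. On $\mathcal X$, the second moment is at most $(\nu+\mu\|\zeta\|)^2\le(1+\delta)^2\nu^2$.

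In case (i), (2) follows from (14), since $\nu\sqrt{2p}=M$. For case (ii), note that $I(\rho)^2\ge1/(\rho+\mu)$ by (4). Considering separately $\rho\ge\sqrt w/R$ and $\rho<\sqrt w/R$ in (5) gives
$$\Psi(w)\ge\frac w{2(\mu+\sqrt w/R)},\qquad\text{so}\qquad\lambda\le\frac{32T(T+1)}\delta\Big(\mu+\frac\sigma{R\sqrt N}\Big).$$
In this case $T$ depends only on $\delta$. Hence $\mu+\lambda\le L$ for large enough $c(\delta)$, and (2) holds.

**Each informative call reveals at most one direction.** Let $\Pi_j$ be the projection onto $\mathrm{span}(e_j,\dots,e_T)$, and suppose $\|\Pi_jx\|\le r$. For $k>j$, the vector $\nabla\ell_k-\nabla\ell_j$ lies in this span. So every $y$ within $r$ of $x$ satisfies
$$\ell_k(y)-\ell_j(y)\le6\gamma r-\eta<0.$$
Hence $q_T=q_j$ on that ball. Since $q_T\ge q_j$ everywhere, in case (ii) the two envelopes have the same minimizer at $x$. In both cases, $\bar q_T$ and $\bar q_j$ return the same subgradient at $x$, and it depends only on $e_1,\dots,e_j$.

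A call with $\xi=0$ returns $\mu x$ and reveals nothing. By Chebyshev's inequality, with probability at least $1-\delta$ the number $k$ of ones among $\xi_1,\dots,\xi_N$ is less than $T$. Fix such a sequence, and fix the internal randomness of the algorithm. We may assume that it makes exactly $N$ calls.

Consider an auxiliary run in which the $j$-th call with $\xi=1$ is answered using $\bar q_j$. Let $x^{(j)}$ be the point of that call, and let $x^{(k+1)}$ be the output. Each $x^{(j)}$ is a function of $e_1,\dots,e_{j-1}$. By rotational invariance,
$$\mathbb E\|\Pi_jx^{(j)}\|^2\le TR^2/(n-T).$$
For large $n$, Markov's inequality and a union bound show that all these projections have norm at most $r$, with probability at least $1-\delta$. On that event, the auxiliary run coincides with the true run, by induction on the calls.

Thus, with probability at least $1-2\delta$, the true output satisfies $|\langle e_T,\widehat x\rangle|\le r$.

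**The error.** On this event, completing the square gives
$$\phi(\widehat x)\ge\frac\mu2\|\widehat x\|^2+\ell_T(\widehat x)-\frac\eta8\ge-\frac\mu2\|\beta\|^2-(T+1)\eta.$$
By (12), the feasible point $\sum_i\zeta_ie_i$ has value at most $\frac\mu2\|\zeta\|^2-\gamma\zeta_1$. By (13) and the choice of $\eta$, the error is at least $(1-2\delta)\Psi(w)$.

The error is always nonnegative. By (5), $\Psi$ is nondecreasing and $\Psi(tw')\ge t\Psi(w')$ for $t\in(0,1]$. The expected error, averaged over the orthonormal system, is therefore at least
$$(1-2\delta)^2(1+\delta)^{-4}\,\Psi(\nu^2/N)\ge(1-8\delta)\,\Psi(\nu^2/N).$$
Some fixed system attains this bound. ∎
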